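# Small optimality certificates for the max-cut relaxation are hard to find

Claude

*Autonomous unpublished manuscript*

## Abstract

Poljak and Rendl identified the optimality certificates of the eigenvalue bound for max-cut with the optimum solutions of a semidefinite program. Consequently, a graph on $n$ nodes always has a certificate with fewer than $\sqrt{2n}$ vectors. We prove that, for any fixed $\varepsilon>0$, no polynomial algorithm distinguishes weighted graphs having a certificate with one vector from those requiring $(1-\varepsilon)\sqrt{2n}$ vectors, unless NP has randomized quasi-polynomial algorithms.

The weights are positive integers bounded by a polynomial in $n$. The lower bound also holds for the rank of solutions that are optimum only up to a sufficiently small inverse polynomial relative error, and for the relaxation of bisection into equal sizes.

## 1 Introduction

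Let $mc(G,c)$ be the maximum weight of a cut in a weighted graph $(G,c)$ with $n$ nodes and Laplacian matrix $L(G,c)$. Delorme and Poljak [10] introduced the upper bound

$$\varphi(G,c):=\min_{\sum u_i=0}\ \frac n4\,\lambda_{\max}(L(G,c)+\mathrm{diag}(u)).\tag{1}$$

For $y\in\Re^{\binom n2}$, let $Y$ be the corresponding symmetric matrix with zero diagonal. Put $X:=J-2Y$, where $J$ is the matrix of ones. Poljak and Rendl [20, Theorem 4.1] proved that $\varphi(G,c)$ equals

$$\psi(G,c):=\max\{c^ty\mid X\succeq0\}.\tag{2}$$

Their lower bound on the minimum weight $b(G,c,0)$ of a bisection into equal sizes is

$$\eta(G,c,0):=\min\Big\{c^ty\ \Big|\ X\succeq0,\ \sum_{i<j}y_{ij}=n^2/4\Big\}.\tag{3}$$

An *optimality certificate* for $u$ in (1) is a collection $z_1,\dots,z_m$ of eigenvectors for the largest eigenvalue such that $\sum_j z_{ij}^2=1$ at each node $i$. Let $m(G,c)$ be the least size of a certificate. By [20, Theorem 4.3], it is the least rank of $X$ at an optimum of (2). Hence $m(G,c)=1$ exactly when $mc(G,c)=\varphi(G,c)$. In general, $m=m(G,c)$ satisfies $m(m+1)/2\le n$ [13, 1, 19], so

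$$1\le m(G,c)<\sqrt{2n}.\tag{4}$$

It is observed in [20] that a certificate may be much smaller than the eigenspace, and that computing $m(G,c)$ is NP-hard by [11]. That reduction separates the value 1 from the values at least 2.

We show that it is hard to tell even the two ends of (4) apart, up to a factor $1-\varepsilon$. Thus the estimate $\sqrt{2n}$, which ignores the graph, has asymptotically the best possible approximation ratio, including the constant. The reduction produces weighted graphs, is randomized, and takes quasi-polynomial time.

Section 2 states the theorem. In Section 3 we construct equations which force nearly uniform distributions when a given formula is unsatisfiable. In Section 4 we use them to force a matrix of order $N$ close to the identity, with only a small multiple of $N^2$ variables. Section 5 constructs the graph. Consequences and related work are collected in the last section.

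**Notation.** We put $[q]=\{0,\dots,q-1\}$, and logarithms are binary. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_*$ is the sum of the singular values. The latter norm does not increase on passing to a submatrix or to the diagonal part. It is at most the sum of the Euclidean norms of the rows, and $\|AB\|_*\le\|A\|_F\|B\|_F$.

## 2 The size of optimality certificates

**Theorem 2.1** *There is an absolute constant $\kappa$ such that, for every $\varepsilon>0$, some randomized algorithm does the following. Given a 3-CNF formula $F$ of length $s$, it runs in time $2^{(\log s)^{O_\varepsilon(1)}}$ and outputs a complete graph $G$ of even order $n$, integer weights $1\le c_{ij}\le n^\kappa$, and the number $\psi(G,c)$.*

*(i) If $F$ is satisfiable, then $m(G,c)=1$.*

*(ii) If $F$ is unsatisfiable, then the following holds with probability at least $2/3$. For every $y$ feasible in (2) with $c^ty\ge\psi(G,c)-1$, at least $(1-\varepsilon)\sqrt{2n}$ eigenvalues of $X$ are $1/2$ or larger. In particular, $m(G,c)\ge(1-\varepsilon)\sqrt{2n}$.*

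*The same holds, with other weights, for (3) and $\eta(G,c,0)$. There (i) reads $b(G,c,0)=\eta(G,c,0)$, and (ii) concerns feasible $y$ with $c^ty\le\eta(G,c,0)+1$.*

The proof needs some terminology. By padding, we assume that $s=2^d$ is sufficiently large, and that $F$ has $s$ variables and at most $s$ clauses.

A *system* consists of finitely many variables, one of which is the *root*, and homogeneous linear equations with coefficients $0,\pm1$. Its *size* $S$ is the number of variables. The number of equations will always be $S^{O(1)}$. A *Boolean solution* is a 0-1 solution in which the root is 1.

A *vector assignment* consists of a unit vector $v_0$ and a vector $w_x$ for each variable $x$, such that $2w_x-v_0$ is a unit vector. Equivalently,

$$p_x:=v_0^tw_x=\|w_x\|^2 .$$

We call $p_x\ge0$ the *weight* of $x$, and write $p_0$ for the weight of the root. The vectors need not satisfy the equations. The *defect* $\zeta$ is the largest norm of the residual of an equation.

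We write $A\lesssim B$ for $A\le B+S^{O(1)}\zeta$, with an absolute constant in the exponent. We write $A\approx B$ for $|A-B|\lesssim0$, entrywise for matrices. The parameters of each system will be at most its size, so these relations may be summed over the index sets that occur. A reader interested only in exact optima may put $\zeta=0$.

The weights satisfy each equation up to $\zeta$. Since $2w_x^tw_{x'}=\|w_x+w_{x'}\|^2-v_0^t(w_x+w_{x'})$, we also have

$$w_x^tw_{x'}\approx0\quad\text{whenever } x''=x+x' \text{ is an equation.}\tag{5}$$

We often describe a system through *quantities*, which are symbols with finite ranges. A *window* is a set of quantities together with a set of permitted tuples of values. It contributes one variable for each permitted tuple, and an equation saying that these variables sum to the root. For any two windows and any value of their common quantities, we equate the two sums of variables extending that value.

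The weight $p(E)$ of an event $E$ in a window is the total weight of its tuples. Each window has total weight $\approx p_0$. Up to $\approx$, the weight of an event does not depend on the window in which it is computed.

A *$\delta$-gadget of order $N$* is a system together with a symmetric $N\times N$ matrix $M$ of linear forms in its variables, with coefficients $0,\pm1$, such that:

(a) if $F$ is satisfiable, then $M=uu^t$ with $u\in\{\pm1\}^N$ at some Boolean solution;

(b) if $F$ is unsatisfiable, then every vector assignment satisfies

$$\|M(p)-p_0I\|_*\lesssim\delta Np_0.\tag{6}$$

Our constructions are randomized. Property (a) will always hold, and (b) will hold with probability $1-o(1)$ as $s\to\infty$.

## 3 Nearly uniform quantities

We begin with two standard properties of random maps (see [23]).

**Lemma 3.1** *Let $1/\rho,q,L,Q$ be positive integers with $q=\rho^2L$ and $L\le Q\le2^{1/\rho}$, and let $D=\rho^{-4}$. Choose independent random maps $h_\sigma:[Q]^2\to[Q]$ and $h'_\tau:[Q]\to[q]$ for $\sigma,\tau\in[D]$. With probability tending to 1 as $\rho\to0$:*

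*(i) $\sum_\sigma|h_\sigma(T)|\ge(1-\rho)D|T|$ whenever $|T|\le\rho Q/8$;*

*(ii) for every $L$-set $T\subset[Q]$, the image under $h'_\tau$ of the uniform distribution on $T$ has $\ell_1$-distance at most $2\rho$ from uniform, on average over $\tau$.*

**Proof.** (i) Expose the $D|T|$ values in turn. Each repeats an earlier value of the same map with conditional probability at most $\rho/8$. The probability of $j=\rho D|T|$ or more repetitions is at most $\binom{D|T|}{j}(\rho/8)^j\le2^{-j}$. Summing over $T$ gives at most $\sum_{t\ge1}(Q^22^{-\rho D})^t=o(1)$.

(ii) Fix $T$ and $W\subset[D]\times[q]$. Consider the proportion of pairs $(\tau,a)\in[D]\times T$ with $(\tau,h'_\tau(a))\in W$. By Hoeffding's inequality, it exceeds $|W|/(Dq)+\rho$ with probability at most $\exp(-2\rho^2DL)$. There are at most $2^{Dq}Q^L\le2^{2\rho^2DL}$ choices of $(T,W)$. □

**Lemma 3.2** *Let $1/\theta\ge s^3$ and $q\le2^{1/\theta}$ be powers of two, and put $R:=\theta^{-8(d+1)}$. In time $(qR)^{O(1)}$ one can construct a system of size at most $q^2R^3$ containing windows $\{B_\alpha\}$, $\alpha\in[R]$, where each $B_\alpha$ has range $[q]$. If $F$ is satisfiable, the system has a Boolean solution. If $F$ is unsatisfiable, then with probability $1-o(1)$ every vector assignment satisfies*

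$$\sum_{\alpha}\sum_{b}\big|p(B_\alpha=b)-p_0/q\big|\lesssim\theta Rp_0.\tag{7}$$

**Proof.** Set $\rho=\theta^2$, $L=q/\rho^2$ and $Q=8L\rho^{-d-1}$. Then $\log Q\le1/\rho$ and $R=D^{d+1}$. Choose maps as in Lemma 3.1.

Place the variables of $F$, as quantities with range $\{0,1\}$, at the leaves of a complete binary tree of depth $d$. For a vertex $\nu$ of height $j\ge1$ and seeds $\sigma_1,\dots,\sigma_j\in[D]$, introduce a quantity $A_\nu=A_\nu(\sigma_1,\dots,\sigma_j)$ with range $[Q]$. At a leaf, $A_\nu$ means the variable placed there.

For every clause $C$, every vertex $\nu$ with children $\nu',\nu''$, and all seeds, form a window consisting of the variables of $C$ and of $A_{\nu'},A_{\nu''},A_\nu$. A tuple is permitted if it satisfies $C$ and

$$A_\nu=h_{\sigma_j}(A_{\nu'},A_{\nu''}).$$

Let $\nu_0$ be the top vertex. For $\alpha=(\sigma_1,\dots,\sigma_d,\tau)$, add the window $\{A_{\nu_0},B_\alpha\}$ with the condition $B_\alpha=h'_\tau(A_{\nu_0})$, and the window $\{B_\alpha\}$.

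There are at most $3s^2R$ windows, each with at most $8Q^2\le512q^2R$ tuples. This gives the size bound. A satisfying assignment of $F$ determines all quantities, and hence a Boolean solution.

Now let $F$ be unsatisfiable, and fix a vector assignment. Put $L_j=L\rho^{j-d}\le\rho Q/8$.

Given a vertex $\nu$ of height $j\ge1$ and seeds $\sigma_1,\dots,\sigma_{j-1}$, let $\mu$ give the weights of the values of $(A_{\nu'},A_{\nu''})$ in one fixed window containing this pair. Thus $\mu$ does not depend on $\sigma_j$. Order $[Q]^2$ by nonincreasing $\mu$, and cut it into consecutive groups $T_1,T_2,\dots$ of size $L_{j-1}$. Let $\Lambda_{\nu'}$ and $\Lambda_{\nu''}$ be the two projections of $T_1$.

At the top, let $\Lambda_{\nu_0}$ consist of $L$ values of $A_{\nu_0}$ of largest weight. In this way a vertex of height $j$ receives a list of at most $L_j$ values, depending on $\sigma_1,\dots,\sigma_j$.

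Call $a\in[Q]^2$ *bad* at $\nu$ if $h_{\sigma_j}(a)\in\Lambda_\nu$, and either $a\notin T_1$ or an earlier element has the same image.

*Claim 1. On average over $\sigma_j$, the bad pairs have weight $\lesssim3\rho p_0$.*

On $T_1$, the function $\mu$ is a nonnegative combination of indicators of initial segments. By Lemma 3.1(i), the bad pairs in $T_1$ therefore have average weight at most $\rho\mu(T_1)$.

A group $T_i$ with $i\ge2$ contains at most $L_j+|T_i|-|h_{\sigma_j}(T_i)|$ bad pairs. On average this is at most $2\rho L_{j-1}$. Each of them has weight at most $\mu(T_{i-1})/L_{j-1}$. Summing over $i$ proves the claim.

*Claim 2. On average over the seeds, $p(A_{\nu_0}\in\Lambda_{\nu_0})\lesssim9sd\rho p_0$.*

For fixed seeds, decode each value of $A_\nu$ into a truth assignment of the leaves below $\nu$ as follows. Replace the value by its first preimage in $T_1$, and continue at the two children. If there is no such preimage, or a leaf receives a value other than 0 or 1, choose the assignment arbitrarily.

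Fix a clause $C$ and a variable $x$ of $C$. For $\nu$ on the path from $x$ to the top, let $E_\nu$ be the event that $A_\nu\in\Lambda_\nu$ and that the decoding of $A_\nu$ disagrees with $x$. At the leaf this event is empty.

In the window of $C$ and $\nu$, the event $E_\nu$ implies either that $(A_{\nu'},A_{\nu''})$ is bad, or that the corresponding event occurs at the child on the path. By Claim 1, the average of $p(E_{\nu_0})$ is $\lesssim3d\rho p_0$.

Every decoded assignment falsifies some clause $C$. In the window of $C$ and $\nu_0$, it must then disagree with one of the variables of $C$. Summing over the clauses and their variables proves the claim.

Finally, let $\mu$ now give the weights of the values of $A_{\nu_0}$. Replace $\mu$ on $\Lambda_{\nu_0}$ by its mean value there. This changes $\mu$ by at most $2\mu(\Lambda_{\nu_0})$ in $\ell_1$-norm. Afterwards no point carries more than $1/L$ of the total weight, so the result is a nonnegative combination of uniform distributions on $L$-sets. By Lemma 3.1(ii) and Claim 2, the left side of (7) is $\lesssim(18sd+2)\rho Rp_0\le\theta Rp_0$. □

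It will be essential that $R$ does not depend on $q$.

## 4 Gadgets with few variables

Lemma 3.2 gives no control over the dependence between two quantities $B_\alpha$ and $B_\beta$. Each could determine the other. The next lemma supplies functions of them which remain almost uncorrelated even then.

**Lemma 4.1** *Let $r=\gamma^{-3}$, $K=r^2$ and $R\le r$. Choose $g_\alpha(a)\in\{\pm1\}^r$ independently and uniformly for $\alpha\in[R]$, $a\in[K]$. With probability tending to 1 as $r\to\infty$:*

*(i) $\big\|\frac1K\sum_ag_\alpha(a)g_\alpha(a)^t-I\big\|_*\le\gamma r$ for all $\alpha$;*

*(ii) $\big\|\sum_{(a,b)\in\Pi}g_\alpha(a)g_\beta(b)^t\big\|_*\le\gamma Kr$ for all $\alpha\ne\beta$ and all matchings $\Pi\subset[K]\times[K]$.*

**Proof.** (i) The diagonal vanishes. Each other entry exceeds $\gamma/\sqrt r$ in absolute value with probability at most $2\exp(-r^{1/3}/2)$. If none of these at most $r^3$ events occurs, each Frobenius norm is at most $\gamma\sqrt r$, which gives (i).

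(ii) Let $Z$ have singular values $z_1,\dots,z_r\le1$, and let $g,g'$ be independent random sign vectors. Since $\cosh x\le\exp(x^2/2)$, replacing first $g$ and then $g'$ by a standard Gaussian vector can only increase the following expectation. Hence, for $0\le\lambda\le1/2$,

$$\mathbf E\exp(\lambda g^tZg')\le\prod_i(1-\lambda^2z_i^2)^{-1/2}\le\exp(\lambda^2r).$$

Take $\lambda=\gamma/4$. The terms of $\sum_\Pi g_\alpha(a)^tZg_\beta(b)$ are independent, so this sum exceeds $\gamma Kr/2$ with probability at most $\exp(-\gamma^2Kr/16)=\exp(-r^{7/3}/16)$.

The norm $\|\cdot\|_*$ is dual to the operator norm. It therefore suffices to let $Z$ range over a $\frac12$-net of the operator unit ball, of size at most $5^{r^2}$. The number of choices of $(\alpha,\beta,\Pi,Z)$ is then at most $R^2(K+1)^K5^{r^2}=\exp(O(r^2\log r))$. □

**Lemma 4.2** *Let $1/\delta\ge s^3$ be a power of two. In time $2^{O(\log^2(1/\delta))}$ one can construct a $\delta$-gadget whose order is a power of two and at least $1/\delta$.*

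**Proof.** Let $\theta=\delta^2/16$, and take $R$ from Lemma 3.2. Put $\gamma=\theta/R$, $r=\gamma^{-3}$, $K=r^2$ and $N=Rr$.

Apply Lemma 3.2 with $q=K$. Add all windows $\{B_\alpha,B_\beta\}$, with every pair of values permitted. For any two variables of such a window, add a variable equal to their sum.

Let $x_{\alpha a}$ denote the variable for $B_\alpha=a$, and $x_{\alpha a,\beta b}$ the variable for $(B_\alpha,B_\beta)=(a,b)$. With $g_\alpha$ from Lemma 4.1, define the $r\times r$ blocks of $M$ by

$$M_{\alpha\alpha}=\sum_ax_{\alpha a}\,g_\alpha(a)g_\alpha(a)^t,\qquad M_{\alpha\beta}=\sum_{a,b}x_{\alpha a,\beta b}\,g_\alpha(a)g_\beta(b)^t.$$

Property (a) holds with $u=(g_\alpha(B_\alpha))_\alpha$.

For (b), let $U$ be the matrix whose row $(\alpha,i)$ is $\sum_ag_\alpha(a)_i\,w_{\alpha a}^t$. By (5) and the window equations, $w_{\alpha a}^tw_{\beta b}\approx p_{\alpha a,\beta b}$ for $\alpha\ne\beta$, and $w_{\alpha a}^tw_{\alpha b}\approx0$ for $a\ne b$. Hence $M(p)\approx UU^t$.

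Call $(\alpha,a)$ *light* if $p_{\alpha a}\le2p_0/K$, and *heavy* otherwise. Write $U=U_1+U_2$, where $U_1$ collects the light terms. A heavy pair satisfies $p_{\alpha a}\le2|p_{\alpha a}-p_0/K|$, so (7) gives $\|U_2\|_F^2\lesssim2\theta Np_0$. Also $\|U\|_F^2,\|U_1\|_F^2\lesssim Np_0$. Since $UU^t-U_1U_1^t=UU_2^t+U_2U_1^t$, we obtain

$$\|UU^t-U_1U_1^t\|_*\le\frac{\|U_2\|_F^2}{\sqrt\theta}+\frac{\sqrt\theta}2\big(\|U\|_F^2+\|U_1\|_F^2\big)\lesssim3\sqrt\theta Np_0 .$$

The diagonal block $\alpha$ of $U_1U_1^t$ is $\approx\sum_{\text{light}}p_{\alpha a}g_\alpha(a)g_\alpha(a)^t$. For heavy pairs we have $p_0/K\le|p_{\alpha a}-p_0/K|$. By Lemma 4.1(i), the $\|\cdot\|_*$-distance of this block from $p_0I$ is therefore

$$\lesssim\gamma rp_0+r\sum_a|p_{\alpha a}-p_0/K|.$$

For $\alpha\ne\beta$, the matrix $(p_{\alpha a,\beta b})$, restricted to light rows and columns, has row and column sums at most $2p_0/K+\zeta$. It is thus $2p_0/K+\zeta$ times a convex combination of incidence matrices of matchings. By Lemma 4.1(ii), the block $(\alpha,\beta)$ of $U_1U_1^t$ has norm $\lesssim2\gamma rp_0$.

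Adding these estimates gives (6), because $3\sqrt\theta+\theta+\gamma+2\gamma R\le4\sqrt\theta=\delta$. □

The size of this gadget is a high power of its order. We now reduce the exponent to 2.

**Lemma 4.3** *Let $1/\delta\ge s^3$ be a power of two. In time $2^{O(\log^4(1/\delta))}$ one can construct a $\delta$-gadget of size at most $4N^2$, whose order $N\ge1/\delta$ is a power of two.*

**Proof.** Let $\theta=\delta/2$, and take $R$ from Lemma 3.2. Let $\Gamma$ be the gadget of Lemma 4.2 for $\delta_0=\delta/(16R^2)$, and let $S_0$ be its size. Write its order as $Rr$, and divide its matrix into $r\times r$ blocks indexed by $[R]\times[R]$. Put

$$\omega:=\delta_0Rr=\frac{\delta r}{16R}\ge1 .$$

Let $z$ be the least power of two that is at least $\max(S_0,2r^5)$, and let $q=z^3$. We identify $[q]$ with the polynomials of degree at most 2 over the field $\mathbf F_z$. Since $\log q=O(\log^4(1/\delta))\le1/\theta$, Lemma 3.2 applies. We extend its system as follows.

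1. For all $\alpha$ and $b\in[q]$, add a copy of $\Gamma$ whose root is $x_{\alpha b}$. Let $P^{\alpha\alpha}_{bb}$ be the block $(\alpha,\alpha)$ of its matrix. Put $P^{\alpha\alpha}_{bb'}=0$ for $b\ne b'$.

2. For $\alpha<\beta$, add the window $\{B_\alpha,B_\beta\}$ with all pairs permitted. For all $b,b'\in[q]$ and $i,j\in[r]$, add two variables with $x^++x^-=x_{\alpha b,\beta b'}$. Let $x^+-x^-$ be the entry $(i,j)$ of $P^{\alpha\beta}_{bb'}$.

3. For $\alpha<\beta$, $b\in[q]$ and $\tau,a\in\mathbf F_z$, add a copy of $\Gamma$. Equate its root with $\sum_{b':\,b'(\tau)=a}x_{\alpha b,\beta b'}$, and the block $(\alpha,\beta)$ of its matrix with $\sum_{b':\,b'(\tau)=a}P^{\alpha\beta}_{bb'}$.

These blocks define a symmetric matrix $P$ of order $N=Rqr$. Let $H=I_R\otimes H_q\otimes I_r$, where $H_q$ is a Sylvester–Hadamard matrix, and set $M=HPH^t$.

The original system has at most $q^2R^3\le N^2$ variables. Step 2 adds at most $2N^2$, and steps 1 and 3 together add at most $R^2qz^2S_0\le N^2$.

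For (a), start from a Boolean solution of the original system. Fix one Boolean solution of $\Gamma$ with matrix $uu^t$, where $u=(u_\alpha)$. Use it in every copy whose root is 1, and use zero in the other copies. Choose the variables $x^\pm$ so that $P^{\alpha\beta}_{bb'}=x_{\alpha b,\beta b'}u_\alpha u_\beta^t$. All equations hold, and $P=\tilde u\tilde u^t$ for $\tilde u=(x_{\alpha b}u_\alpha)_{\alpha,b}$. The vector $H\tilde u$ has entries $\pm1$.

For (b), evaluate all forms at the weights $p$. Step 1 and (7) give

$$\sum_\alpha\Big\|P^{\alpha\alpha}-\frac{p_0}qI\Big\|_*\lesssim(R\omega+\theta Rr)p_0.\tag{8}$$

Now fix $\alpha<\beta$, and write $p_{bb'}=p_{\alpha b,\beta b'}$ and $p_b=\sum_{b'}p_{bb'}$. By step 2, the entries of $P^{\alpha\beta}_{bb'}$ have absolute value at most $p_{bb'}+\zeta$. We divide the pairs $(b,b')$ into two classes.

*Case (i): $p_{bb'}\le p_b/r^3$.* Consider the part of $P^{\alpha\beta}$ formed by these blocks. Each of its $r$ rows belonging to $b$ has Euclidean norm $\lesssim(r\sum p_{bb'}^2)^{1/2}\le p_b/r$, the sum being over this class. Hence this part has $\|\cdot\|_*$-norm $\lesssim p_0$.

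*Case (ii): $p_{bb'}>p_b/r^3$.* Two distinct polynomials agree in at most two points. Hence there is a $\tau$ with

$$\sum_{b''\ne b',\ b''(\tau)=b'(\tau)}p_{bb''}\le\frac{2p_b}z\le\frac{p_{bb'}}{r^2}.$$

The copy of $\Gamma$ belonging to $(b,\tau,b'(\tau))$ has root weight $\lesssim2p_{bb'}$. Its block $(\alpha,\beta)$ thus has norm $\lesssim2\omega p_{bb'}$. This block differs from $P^{\alpha\beta}_{bb'}$ by a matrix with $r^2$ entries, each of absolute value $\lesssim p_{bb'}/r^2$. Therefore $\|P^{\alpha\beta}_{bb'}\|_*\lesssim(2\omega+1)p_{bb'}$.

The two cases give $\|P^{\alpha\beta}\|_*\lesssim(2\omega+2)p_0\le4\omega p_0$. With (8),

$$\Big\|P-\frac{p_0}qI\Big\|_*\lesssim(4R^2\omega+\theta Rr)p_0\le\delta Rrp_0 .$$

Since $H/\sqrt q$ is orthogonal, this is (6). □

The constant 4 can be made arbitrarily small by taking products. For $i,j\in[N_1]\times\dots\times[N_\ell]$, the *type* of $(i,j)$ is the list of symmetric differences $\{i_h\}\triangle\{j_h\}$, $h=1,\dots,\ell$. With $N=N_1\cdots N_\ell$ and all $N_h\ge2$, the number of types is

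$$\prod_h\Big(\binom{N_h}2+1\Big)\le2^{-\ell}N^2.\tag{9}$$

**Lemma 4.4** *For fixed $\ell\ge1$, one can construct in time $2^{(\log s)^{O_\ell(1)}}$ a $(2\ell/s^3)$-gadget of order $N$ and size at most $32\cdot2^{-\ell}N^2$. Its rows are indexed by $[N_1]\times\dots\times[N_\ell]$, where all $N_h\ge s^3$. The form $M_{ij}$ depends only on the type of $(i,j)$, and $M_{ii}(p)\approx p_0$.*

**Proof.** Start with the gadget of order 1 whose only variable, and only entry, is the root.

Suppose that $h-1$ steps have produced a matrix $M$ of order $N'$. Take the gadget $\Gamma_h$ of Lemma 4.3 for $\delta_h=1/(s^3N')$, and let $N_h$ be its order. Replace its diagonal entries by its root. This preserves (a) and at most doubles the left side of (6).

For each type of pairs $(i,j)$ of $M$, add two copies of $\Gamma_h$, with roots $x^\pm$ and matrices $M^\pm$. Require that $x^++x^-$ equal the root and that $x^+-x^-=M_{ij}$. The new matrix $\widehat M$ has the block $M^+-M^-$ at every position of this type. Its entries again depend only on the type, and its diagonal is $\approx p_0$.

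If $M=uu^t$, put $x^\pm=(1\pm u_iu_j)/2$, and use the same Boolean solution of $\Gamma_h$ in every copy with root 1. Then $\widehat M$ is the tensor product of two rank-one sign matrices, so (a) holds.

If $F$ is unsatisfiable, each of the $N'^2$ blocks of $\widehat M(p)-M(p)\otimes I$ has norm $\lesssim2\delta_hN_hp_0$. Thus the parameter in (6) increases by at most $2/s^3$. The defect term from any one step is multiplied by at most $N$ in all later steps together, so the exponent hidden in $\lesssim$ does not depend on $\ell$.

By (9), step $h$ adds at most $16\cdot2^{-h}(N_1\cdots N_h)^2$ variables. These bounds at least double with each step, which gives the size. Finally, $\log N_h=O(\log^4(s^3N'))$ gives the running time. □

## 5 Max-cut and bisection

It remains to transfer $M$ to the Gram matrix of $N$ nodes. To obtain the constant in (4), we must do so with only one further node for almost every pair.

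**Proof of Theorem 2.1.** Choose $\ell$ with $70\cdot2^{-\ell}\le\varepsilon/2$, and take the gadget of Lemma 4.4, with root $x_0$.

Call a pair $\{i,j\}$ of distinct row indices *degenerate* if $i$ and $j$ agree in some coordinate. *Mark* all degenerate pairs, and one representative of each remaining type. By (9), at most $(2^{-\ell}+o(1))N^2$ pairs are marked.

*The nodes.* Introduce symbols $v_0$ and $f_i$, one for each row $i$, and two new variables $\xi_1,\xi_2$ with the equation

$$x_0+\xi_1+\xi_2=v_0.\tag{10}$$

The nodes are labelled by the following linear expressions.

(A) $v_0$, all $f_i$, and $2x-v_0$ for every variable $x$, including $\xi_1,\xi_2$.

(B) $(12\xi_1+6\xi_2)/5-v_0$.

(C) For each marked pair, $\pi_{ij}:=M_{ij}+\xi_1-\xi_2$ and the two expressions $\frac12\big(f_i+f_j\pm(v_0-\pi_{ij})\big)$.

(D) For each unmarked pair $\{i',j'\}$ with representative $\{i,j\}$, the single expression $\frac12(f_i+f_j+f_{i'}-f_{j'})$.

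We next arrange that the labels sum to zero. For each node of kind (A), (B) or (C), add a node with the opposite label.

The labels of kind (D) are half-integer vectors $a_k\in\Re^N$ of $\ell_1$-norm 2. A vertex of the polytope $\{\lambda\mid\sum\lambda_ka_k=0,\ |\lambda_k|\le1\}$ has at most $N$ coordinates different from $\pm1$. Round it to a nearest sign vector, and multiply the labels by these signs. Their sum now has $\ell_1$-norm at most $2N$.

Modulo 2, twice this sum lies in the span of the vectors $2a_k$, so it is congruent to a sum of at most $N$ of them. Duplicate those nodes. The sum becomes an integer vector of $\ell_1$-norm at most $4N$, and we cancel it with at most $4N$ nodes $\pm f_i$.

The nodes of kind (D) and those just added take values $\pm1$ when all $f_i=1$, and they sum to zero. Hence the total number $n$ of nodes is even. Moreover,

$$N\le n\le\Big(\frac12+70\cdot2^{-\ell}+o(1)\Big)N^2.\tag{11}$$

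Every label is a linear combination of those of kind (A). Collect the equations expressing this, together with (10) and the equations of the gadget written in terms of the nodes of kind (A). After multiplication by 20, they form an integer matrix $A$ with $n$ columns, $n^{O(1)}$ rows, and entries $O(n)$.

A *configuration* is a family of $n$ unit vectors satisfying these equations. The vectors of a configuration sum to zero.

*Claim 1. A configuration always exists. If $F$ is satisfiable, one exists in $\Re^1$.*

Take $v_0$, the $f_i$ and one more vector $v_1$ orthonormal. Set all variables of the gadget to zero, and put $\xi_1=(v_0+v_1)/2$, $\xi_2=(v_0-v_1)/2$. The label (B) becomes $(4v_0+3v_1)/5$, and $\pi_{ij}=v_1$. All labels are unit vectors.

If $F$ is satisfiable, use the Boolean solution from (a), with $v_0=1$, $\xi_1=\xi_2=0$ and $f_i=u_i$. Then $\pi_{ij}=u_iu_j$, and $u_iu_j=u_{i'}u_{j'}$ for pairs of the same type. All labels are therefore $\pm1$.

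*Claim 2. There is an absolute integer constant $\kappa_0$ with the following property. Suppose that (6) holds, that $X\succeq0$ has unit diagonal, and that $\mathrm{tr}(A^tAX)\le n^{-2\kappa_0}$. Then at least $(1-\varepsilon)\sqrt{2n}$ eigenvalues of $X$ are $1/2$ or larger.*

Write $X$ as a Gram matrix of unit vectors. Each equation has residual at most $\zeta:=n^{-\kappa_0}$. The nodes of kind (A) define a vector assignment of defect at most $\zeta$. In this argument, $\approx$ allows an error $n^{O(1)}\zeta$, with exponent independent of $\kappa_0$.

By (10), the vector $w=w_{\xi_1}+w_{\xi_2}$ satisfies $\|w\|^2\approx v_0^tw$. As in (5), we get $w_{\xi_1}^tw_{\xi_2}\approx0$. Since (B) is a unit vector,

$$\frac{36p_{\xi_1}+9p_{\xi_2}}{25}\approx\frac{6p_{\xi_1}+3p_{\xi_2}}5,$$

and hence $p_{\xi_1}\approx p_{\xi_2}$.

Let $W=(f_i^tf_j)$, a principal submatrix of $X$. For a marked pair, the parallelogram law applied to (C) gives $\|f_i+f_j\|^2+\|v_0-\pi_{ij}\|^2\approx4$. Thus

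$$W_{ij}\approx v_0^t\pi_{ij}\approx M_{ij}(p).\tag{12}$$

For an unmarked pair, the node (D) gives

$$W_{i'j'}\approx W_{ij}+(W_{ii'}-W_{jj'})+(W_{ji'}-W_{ij'}).$$

Here $i',j'$ arise from $i,j$ by exchanging a nonempty proper subset of the coordinates. So $\{i,i'\}$ and $\{j,j'\}$ are degenerate and of the same type, and the same is true of $\{j,i'\}$ and $\{i,j'\}$. By (12), both brackets are $\approx0$. Hence $W_{i'j'}\approx M_{i'j'}(p)$ as well.

We have shown that $W-I\approx M(p)-p_0I$. Since $p_0\le1$, a large enough $\kappa_0$ gives

$$\|W-I\|_*\le2\ell N/s^3+1=o(N).$$

Only $o(N)$ eigenvalues of $W$ can then be smaller than $1/2$. The claim follows by interlacing, since (11) gives $\sqrt{2n}\le(1+\varepsilon/2+o(1))N$.

*The weights.* Put $Z=4n^{2\kappa_0}A^tA$ and $\lambda=1+\max|Z_{ij}|$. For max-cut, set $c_{ij}=\lambda+Z_{ij}$. Every $y$ feasible in (2) satisfies

$$c^ty=\tfrac14\big(\lambda n^2+\mathrm{tr}(ZJ)\big)-\tfrac14\mathrm{tr}(ZX)-\tfrac\lambda4\mathrm{tr}(JX).$$

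For bisection, set $c_{ij}=\lambda-Z_{ij}$. The cardinality constraint in (3) says that $\mathrm{tr}(JX)=0$. Every $y$ feasible in (3) therefore satisfies

$$c^ty=\tfrac14\big(\lambda n^2-\mathrm{tr}(ZJ)\big)+\tfrac14\mathrm{tr}(ZX).$$

In both cases the weights are positive integers of size $n^{O(1)}$. The traces involving $X$ are nonnegative, and they vanish on Gram matrices of configurations. By Claim 1, the first term is the optimum value, and it is attained in rank one if $F$ is satisfiable. This proves (i).

A feasible solution within 1 of the optimum satisfies $\mathrm{tr}(A^tAX)\le n^{-2\kappa_0}$. Hence (ii) follows from Claim 2. □

## 6 Computational aspects

### 6.1 Solutions of low rank

**Corollary 6.1** *Assume that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$, and fix $\varepsilon>0$. No randomized polynomial algorithm performs either of the following tasks on all graphs with positive integer weights at most $n^\kappa$.*

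*(i) Distinguish $m(G,c)=1$ from $m(G,c)\ge(1-\varepsilon)\sqrt{2n}$.*

*(ii) Given that $mc(G,c)=\varphi(G,c)$, find a rational feasible solution of (2), within 1 of the optimum, for which $X$ has rank less than $(1-\varepsilon)\sqrt{2n}$.*

*The corresponding statements about the rank of $X$ hold for (3).*

**Proof.** Either algorithm, combined with Theorem 2.1 and repeated, would decide satisfiability in randomized quasi-polynomial time. In (ii), the reduction supplies the optimum value, and the feasibility, value and rank of the output can be checked in polynomial time. □

Task (ii) is the aim of low-rank methods such as that of Burer and Monteiro [6]. Cifuentes and Moitra [8] give smoothed polynomial guarantees for that method at rank $(1+\varepsilon)\sqrt{2n}$. Corollary 6.1 is a worst-case barrier just below the same threshold, for every method, even when the relaxation is exact.

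Some inverse polynomial accuracy is necessary here. For nonnegative weights, rank $m$ suffices to obtain a fraction $1-O(1/m)$ of $\psi(G,c)$ efficiently [5].

The reduction is neither deterministic nor polynomial, so we have not proved NP-hardness in the strict sense. The theorem also makes no claim about unweighted graphs.

### 6.2 Related lower bounds

The closest results are the NP-hardness of deciding $m(G,c)=1$, due to Delorme and Poljak [11], and its extension to unweighted graphs by Bhardwaj [2]. Optimal faces of exact instances are studied in [3], and optimum ranks for random graphs in [4].

For positive semidefinite completion, NP-hardness is known for each fixed rank at least 2 [12], and with an exponential gap between two fixed ranks [7]. For linear spaces of $N\times N$ matrices over finite fields, Guruswami, Ren and Tang [14] separate rank 1 from rank $2^{(\log N)^{1-\varepsilon}}$, assuming that NP has no quasi-polynomial algorithms. None of these results gives a polynomial gap for $m(G,c)$.

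### 6.3 Origin of the tools

Windows are the local distributions of Sherali and Adams [21]. The tree in Lemma 3.2 is a hash tree [18], used to open clauses in the manner of Kilian [17]. Reasoning about merely locally consistent distributions is familiar from no-signaling proofs [16]. Lossless expanders and extractors are surveyed in [23] (see also [15]), and Umans [22] used related objects to prove inapproximability.

Step 3 of Lemma 4.3 uses the idea of the count-min sketch [9]. Encoding linear equations by a sum of squares in the max-cut objective is standard; see [11, 2, 3].
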